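# Sharp power bounds for testing exogeneity in the functional linear regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the power of the exogeneity test of Dorn, Birke and Jentsch can be improved. Regressor and instrument are centred, periodically stationary curves. We assume eight moments and regularity conditions on the spectrum and the spectral cut-off. Endogeneity is measured on the retained frequencies, none of which may dominate. At every null distribution whose error is independent of the curves, we prove an exact asymptotic bound for the maximin local power of all tests. The bound is attained by applying the Hausman-type statistic to residuals instead of responses. If the regression signal has no atom at zero, the original test misses the bound and its bootstrap is inconsistent. The bootstrap test nevertheless keeps its level, and it is strictly more powerful than the test with the exact null quantile. For Gaussian curves, these two tests need $\sqrt{(1+R^2)/(1-R^2)}$ and $1/(1-R^2)$ times as much endogeneity as the optimal test, where $R^2$ is the coefficient of determination. For errors that are only uncorrelated with the curves, the size of the original bootstrap test can tend to one. The new test remains valid for such errors if their conditional variance is bounded below.

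**Keywords and Phrases:** bootstrap inconsistency, conditional test, functional data, Hausman test, instrumental variables, maximin power.

## 1 Introduction

In the multiple linear model, the tests of Wu (1973) and Hausman (1978) detect endogeneity by comparing the least squares estimator with an instrumental variable (IV) estimator. The difference of the two estimators does not depend on the slope. In the functional linear model $Y=\langle\beta,X\rangle+U$, this invariance can be lost. The estimators of Johannes (2009, 2016) for a stationary regressor $X$ and instrument $W$ treat one frequency at a time, so the signal at all other frequencies acts as noise.

Dorn, Birke and Jentsch (2022), henceforth DBJ, built an exogeneity test from the squared prediction distance $T_n$ between these estimators. They state a central limit theorem at a rate $n/t_n$, consistency against fixed alternatives, and consistency of residual bootstraps that keep the curves fixed. In their simulations, the bootstrap tests are far more powerful than the asymptotic test. They do not study local power or optimality. All statements that we quote refer to the arXiv version of their paper.

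In nonparametric IV regression, exogeneity tests are given by Blundell and Horowitz (2007), Breunig (2015) and Song and Yuan (2026). The optimality results that we know of concern hypotheses on the regression function. Hilgert, Mas and Verzelen (2013) and Breunig and Chen (2024) find minimax rates in the functional linear and the nonparametric IV model, respectively. Seo (2026) finds the best member of a class of weighted tests for the slope of an endogenous functional regressor. Exact power bounds are classical in Gaussian sequence models, see Ermakov (1991), Ingster and Suslina (2003) and Ingster, Sapatinas and Suslina (2012). We obtain such a bound for the exogeneity problem, without assuming normality or independent Fourier coefficients.

Let $\Delta_n$ be the part of the error variance that is linearly explained by the retained Fourier coefficients of $X$. This is the quantity that $T_n$ estimates. Suppose that Assumptions 1–3 below hold and that no frequency dominates. Consider local alternatives with $\Delta_n=\delta t_n/n$ around a null law with an independent error of variance $\sigma^2$. At level $\gamma$, all power functions that occur have the form $\Phi(\delta/(\sqrt2v)-u_{1-\gamma})$, where $u_{1-\gamma}=\Phi^{-1}(1-\gamma)$. For Gaussian curves and $B=\operatorname{Var}\langle\beta,X\rangle$, we find

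$$
v=\begin{cases}\sigma^2+B&\text{for }T_n\text{ with its exact null quantile},\\ \sqrt{\sigma^4+2\sigma^2B}&\text{for }T_n\text{ with the bootstrap quantile of DBJ},\\ \sigma^2&\text{for the best of all tests.}\end{cases}
$$

The last line is our main result. It holds for all distributions of the curves and of the error that satisfy the assumptions, and a feasible test attains it.

The gap between the first two lines means that the bootstrap does not estimate the null distribution of $T_n$, contrary to Theorem 3.1 of DBJ. It estimates the conditional distribution given the curves. That an inconsistent bootstrap can be valid in this conditional sense is known from LePage and Podgórski (1996) and Cavaliere and Georgiev (2020). Here it also gains power to first order, unlike in the regular situation of Davidson and MacKinnon (2006). However, the conditional argument needs more than exogeneity.

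**Proposition 1.1.** *There is an exogenous model satisfying Assumptions 1 and 2 in which $U$ is standard normal, independent of $X$ and independent of $W$, and which has the following property. For every regularization sequence satisfying Assumption 3, all stated conditions of Theorem 3.1 of DBJ hold, and their Efron-type and wild bootstrap tests reject with probability tending to one.*

In this example, $U$ is not independent of the pair $(X,W)$. The test that attains our bound keeps its level there as well.

Section 2 introduces the model and the new test and establishes its level. Section 3 contains the power bound and shows that it is attained. Section 4 treats the original statistic, and Section 5 evaluates the efficiencies for Gaussian curves. The longer proofs are in the Appendix.

## 2 Model and test statistics

We observe i.i.d. copies $(X_i,W_i,Y_i)$, $i=1,\dots,n$, of $(X,W,Y)$, where $X$ and $W$ are real random elements of $L_2([0,1])$ and

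$$
Y=\langle\beta,X\rangle+U,\qquad E[U]=0,\qquad E[UW]=0. \tag{2.1}
$$

Let $\phi_k(t)=e^{2\pi\mathrm ikt}$, $f^{(k)}=\langle f,\phi_k\rangle$ and $\gamma_k=1+|2\pi k|$ for $k\in\mathbb Z$. For a fixed $\nu\ge0$, the slope satisfies $\|\beta\|_\nu^2=\sum_k\gamma_k^\nu|\beta^{(k)}|^2<\infty$. We test

$$
H_0:\ E[UX]=0\qquad\text{against}\qquad H_1:\ E[UX]\ne0
$$

at a level $\gamma\in(0,1)$. We write $\mathcal S_n$ for the sample, $\mathcal D_n=(X_i,W_i)_{i\le n}$ for the design, $\mathbb E_n$ for the sample mean and $|\cdot|_p$ for the $L^p$-norm of a random variable.

**Assumption 1.** *The curves are centred, and for all $k,l\in\mathbb Z$,*

$$
E[X^{(k)}\overline{X^{(l)}}]=x_k\delta_{kl},\qquad E[W^{(k)}\overline{W^{(l)}}]=w_k\delta_{kl},\qquad E[W^{(k)}\overline{X^{(l)}}]=c_k\delta_{kl}.
$$

*The numbers $\lambda_k=|c_k|^2/w_k$ satisfy $0<\lambda_k<x_k$, $\lambda_k\le w_k$ and $\sum_kx_k/\sqrt{\lambda_k}<\infty$.*

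The first part is second-order stationarity on the circle, which is the diagonal structure used by DBJ. The series condition is taken from their bootstrap theorem. The bound $\lambda_k\le w_k$ is their condition $\sup_k\lambda_k/w_k<\infty$ after rescaling $W$. We set

$$
d_k=\frac{x_k}{\lambda_k}-1,\quad \zeta_k=\frac{X^{(k)}}{\sqrt{x_k}},\quad \omega_k=\frac{\sqrt{x_k}\,W^{(k)}}{c_k},\quad \xi_k=\omega_k-\zeta_k,\quad Z_k=\frac{\xi_k}{\sqrt{d_k}}.
$$

Then, for all $k,l$,

$$
E[\zeta_k\bar\zeta_l]=E[\omega_k\bar\zeta_l]=E[Z_k\bar Z_l]=\delta_{kl},\qquad E[Z_k\bar\zeta_l]=0. \tag{2.2}
$$

**Assumption 2.** *There is an $\eta<\infty$ such that $|\zeta_k|_8\le\eta$ and $|Z_k|_8\le\eta$ for all $k$, $|U|_8\le\eta$, and $\operatorname{Var}(U\mid X,W)\ge1/\eta$ almost surely.*

The bounds on $\zeta_k$ and $Z_k$ hold for jointly Gaussian curves. They also hold if $\sup_k\lambda_k/x_k<1$ and the standardized coefficients of $X$ and $W$ have bounded eighth moments.

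**Assumption 3.** *The regularization parameter $\alpha=\alpha_n>0$ satisfies $\alpha\to0$ and $n\alpha^2\to\infty$. For large $n$, $\inf_k|\lambda_k/(\alpha\gamma_k^\nu)-1|\ge n^{-1/3}$.*

The last requirement keeps the threshold away from the eigenvalues. It can always be met by multiplying $\alpha$ by a factor $1+o(1)$. Indeed, $\sum_k\sqrt{\lambda_k}<\infty$, so only $O(\alpha^{-1/2})=o(n^{1/4})$ of the numbers $\lambda_k\gamma_k^{-\nu}$ exceed $\alpha/2$. Each of them excludes from $[\alpha,2\alpha]$ an interval of length $O(\alpha n^{-1/3})$.

Let $\hat x_k=\mathbb E_n|X^{(k)}|^2$, $\hat w_k=\mathbb E_n|W^{(k)}|^2$ and $\hat c_k=\mathbb E_n[W^{(k)}\overline{X^{(k)}}]$, and put

$$
\hat{\mathcal K}_n=\{k:\hat w_k\ge\alpha,\ |\hat c_k|^2/\hat w_k\ge\alpha\gamma_k^\nu\},\qquad \mathcal K_n=\{k:\lambda_k\ge\alpha\gamma_k^\nu\},\qquad t_n^2=\sum_{k\in\mathcal K_n}d_k^2 .
$$

For a response vector $y\in\mathbb R^n$, define

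$$
\hat\beta_{IV}(y)=\sum_{k\in\hat{\mathcal K}_n}\frac{\mathbb E_n[W^{(k)}y]}{\hat c_k}\phi_k,\qquad \hat\beta(y)=\sum_{k\in\hat{\mathcal K}_n}\frac{\mathbb E_n[X^{(k)}y]}{\hat x_k}\phi_k,
$$

$$
T(y)=\frac1n\sum_{i=1}^n\langle\hat\beta_{IV}(y)-\hat\beta(y),X_i\rangle^2 .
$$

The residuals are $\hat U_i=Y_i-\langle\hat\beta_{IV}(Y),X_i\rangle$. The Efron-type bootstrap draws $U_i^*$ from them with replacement. The wild bootstrap sets $U_i^*=V_i\hat U_i$, where the $V_i$ are i.i.d. and independent of $\mathcal S_n$, with mean 0, variance 1 and $E|V_1|^3<\infty$. With $Y_i^*=\langle\hat\beta_{IV}(Y),X_i\rangle+U_i^*$, we consider

$$
T_n=T(Y),\qquad T_n^*=T(Y^*),\qquad \tilde T_n=T(\hat U),\qquad \tilde T_n^*=T(U^*).
$$

Let $q_n^*$ and $\tilde q_n^*$ be the $(1-\gamma)$-quantiles of $T_n^*$ and $\tilde T_n^*$ given $\mathcal S_n$. The bootstrap test of DBJ rejects if $T_n>q_n^*$. The new *residual test* uses the wild bootstrap and rejects if $\tilde T_n>\tilde q_n^*$.

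The difference between the two tests shows in a decomposition that we use throughout. Let $K=|\mathcal K_n|$. We regard $\zeta,\omega,\xi,Z$, restricted to $\mathcal K_n$, as elements of

$$
\mathbb H=\{a\in\mathbb C^{\mathcal K_n}:a_{-k}=\bar a_k\},\qquad\langle a,a'\rangle=\sum_ka_k\bar a_k',
$$

which is a real Euclidean space of dimension $K$. There, $Z$ has covariance $I$ and $\xi$ has covariance $D=\operatorname{diag}(d_k)$. For a law with slope $b$ and error $U$, put

$$
\theta_k=\sqrt{x_k}\,b^{(k)},\qquad r=\sum_{k\notin\mathcal K_n}\theta_k\bar\zeta_k,\qquad U'=U+r,
$$

so that $Y=\langle\theta,\zeta\rangle+U'$. With $S_k=\langle\theta,\zeta\rangle-\theta_k\bar\zeta_k$ and $\psi=(\xi_kS_k)_{k\in\mathcal K_n}$, define

$$
A=\sqrt n\,\mathbb E_n\psi,\qquad N=\sqrt n(\mathbb E_n-E)[\xi U'],\qquad N^*=\sqrt n\,\mathbb E_n[\xi(U^*-E^*U^*)],
$$

where $E^*$ is the expectation given $\mathcal S_n$. Finally, let $m=\sqrt nE[\xi U']=-\sqrt nE[\zeta U]$. Then

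$$
\|m\|^2=n\Delta_n,\qquad\text{where}\qquad\Delta_n=\sum_{k\in\mathcal K_n}\frac{|E[UX^{(k)}]|^2}{x_k}.
$$

Proposition B.1 shows that, up to negligible terms,

$$
nT_n\approx\|A+N+m\|^2,\quad nT_n^*\approx\|A+N^*\|^2,\quad n\tilde T_n\approx\|N+m\|^2,\quad n\tilde T_n^*\approx\|N^*\|^2 .
$$

The vector $A$ is the noise caused by the other frequencies, and it depends on the design only. The bootstrap of DBJ holds it fixed, while the residual test removes it.

**Theorem 2.1.** *Under Assumptions 1–3, the rejection probability of the residual test tends to $\gamma$ under $H_0$ and to 1 under $H_1$.*

*Proof.* Under $H_0$, we have $m=0$. Let $G$ be the Gaussian vector of Proposition B.2, and let $F_a$ be the distribution function of $\|a+G\|^2$. The covariance of $G$ dominates $D/\eta$, and $t_n\ge d_0$ for large $n$. Hence Lemma A.3(b) gives $F_a(x+\epsilon)-F_a(x)\le C\sqrt\epsilon$ for all $a$, $x$ and $\epsilon>0$.

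Let $F^*$ be the distribution function of $n\tilde T_n^*$ given $\mathcal S_n$. Since balls are convex, Propositions B.1 and B.2(a),(b) show that both $F^*$ and the distribution function of $n\tilde T_n$ are uniformly within $o_P(1)$ of $F_0$. Therefore $F^*(n\tilde T_n-)$ and $F^*(n\tilde T_n)$ are asymptotically uniform on $[0,1]$. The rejection event lies between $\{F^*(n\tilde T_n-)>1-\gamma\}$ and $\{F^*(n\tilde T_n)\ge1-\gamma\}$, which gives the level.

Under $H_1$, we have $\liminf\Delta_n>0$, because every $k$ eventually lies in $\mathcal K_n$. Proposition B.1 gives $\tilde T_n=\Delta_n+o_P(1)$ and $\tilde T_n^*=o_P(1)$. ∎

## 3 The maximin power bound

Fix a null law $P_0$ that satisfies Assumptions 1 and 2. Let it have slope $\beta$ and an error $\varepsilon$ that is independent of $(X,W)$ and has variance $\sigma^2$. The distribution of $\varepsilon$ is otherwise arbitrary.

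The local model $\mathcal P_n$ consists of all laws of the form (2.1) that have the same distribution of $(X,W)$ as $P_0$, and whose slope $b$ and error $U$ satisfy $|U|_8\le2|\varepsilon|_8$ and

$$
\|b-\beta\|_\nu\le n^{-1/8},\qquad \big|E[U\mid X,W]\big|_4\le n^{-1/8},\qquad |\operatorname{Var}(U\mid X,W)-\sigma^2|\le n^{-1/8}\ \text{ a.s.}
$$

For large $n$, these laws satisfy Assumption 2 with a common $\eta$. We put

$$
\mathcal P_n(\delta)=\{P\in\mathcal P_n:\Delta_n(P)\ge\delta t_n/n\},\qquad \Pi(\delta,v)=\Phi\Big(\frac{\delta}{\sqrt2\,v}-u_{1-\gamma}\Big).
$$

The exact constants require that no frequency dominates, that is,

$$
d_{\max}:=\max_{k\in\mathcal K_n}d_k=o(t_n). \tag{3.1}
$$

This is equivalent to the condition $\sum_{k\in\mathcal K_n}d_k^4=o(t_n^4)$ of DBJ.

**Theorem 3.1.** *Let $P_0$ be as above, let Assumption 3 and (3.1) hold, and let $\delta>0$. For large $n$, $\mathcal P_n(\delta)$ contains laws with $\Delta_n=\delta t_n/n$. Every sequence of tests $\varphi_n$ with $\limsup E_{P_0}\varphi_n\le\gamma$ satisfies*

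$$
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_n(\delta)}E_P\varphi_n\le\Pi(\delta,\sigma^2).
$$

The level is required only at $P_0$. The tests may therefore use the null slope and the distributions of the curves and of the error. The proof is in Appendix C. The next result shows that none of this knowledge is needed to attain the bound.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1,*

$$
\sup_{P\in\mathcal P_n}\big|P(\tilde T_n>\tilde q_n^*)-\Pi(n\Delta_n(P)/t_n,\sigma^2)\big|\to0 .
$$

*In particular, the residual test is asymptotically maximin against $\mathcal P_n(\delta)$ for every $\delta>0$.*

*Proof.* It suffices to consider sequences $P_n\in\mathcal P_n$ along which $\delta_n=n\Delta_n/t_n$ converges in $[0,\infty]$. By Proposition B.3,

$$
\frac n{t_n}(\tilde T_n-\tilde q_n^*)=\delta_n+\sqrt2\sigma^2(\Lambda_{n,1}-u_{1-\gamma})+o_P(1+\delta_n),
$$

where $\Lambda_{n,1}$ is asymptotically standard normal. The assertion follows. ∎

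## 4 Bootstrap inconsistency and the power of the original test

We first give conditions under which the bootstrap tests of DBJ have the correct level. Proposition 1.1 shows that the condition on the conditional mean cannot simply be dropped.

**Theorem 4.1.** *Let Assumptions 1–3 hold and let $E[U\mid X,W]=0$. Then $P(T_n>q_n^*)\to\gamma$ for the wild bootstrap. The same holds for the Efron-type bootstrap if $E[U^2\mid X,W]$ is constant.*

*Proof.* By Propositions B.1 and B.2(a),(c), the distribution functions of $nT_n^*$ given $\mathcal S_n$ and of $nT_n$ given $\mathcal D_n$ are both uniformly within $o_P(1)$ of $F_A$. Since $A$ is a function of $\mathcal D_n$, the variable $F_A(nT_n)$ is asymptotically uniform. We conclude as for Theorem 2.1. ∎

We now return to the local model around $P_0$. With $\Sigma_n=E[\langle\beta,X\rangle^2\,\xi\otimes\xi]$, define

$$
v_n^*=\Big(\sigma^4+\frac{2\sigma^2\operatorname{tr}(D\Sigma_n)}{t_n^2}\Big)^{1/2},\qquad v_n=\Big(v_n^{*2}+\frac{\|\Sigma_n\|_{HS}^2}{t_n^2}\Big)^{1/2}=\frac{\|\sigma^2D+\Sigma_n\|_{HS}}{t_n}.
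$$

By Lemma A.2, $\sigma^2\le v_n^*\le v_n=O(1)$, and

$$
P(\langle\beta,X\rangle=0)=0\quad\Longrightarrow\quad\liminf(v_n^*-\sigma^2)>0\ \text{ and }\ \liminf(v_n-v_n^*)>0. \tag{4.1}
$$

Let $q_n^0$ be the exact $(1-\gamma)$-quantile of $T_n$ under $P_0$.

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, the following holds for both bootstraps.*

*(a) Uniformly over $P\in\mathcal P_n$,*

$$
P(T_n>q_n^*)=\Pi(n\Delta_n/t_n,v_n^*)+o(1),\qquad P(T_n>q_n^0)=\Pi(n\Delta_n/t_n,v_n)+o(1).
$$

*(b) Under $P_0$,*

$$
\inf_{z\in\mathbb R}\sup_{x\in\mathbb R}\big|P(T_n^*\le x+z\mid\mathcal S_n)-P_0(T_n\le x)\big|\ge\Phi(v_n/v_n^*)-\Phi(1)-o_P(1).
$$

*Proof.* Part (a) follows from Proposition B.3 in the same way as Theorem 3.2.

For (b), let $e_n^*$ be as in Proposition B.3. The interval with centre $e_n^*$ and half-length $\sqrt2v_nt_n$ has probability $2\Phi(v_n/v_n^*)-1+o_P(1)$ under the bootstrap law of $nT_n^*$. Under the null law of $nT_n$, every interval of this length has probability at most $2\Phi(1)-1+o(1)$. The difference is at most twice the left-hand side in (b). ∎

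Hence, if $\langle\beta,X\rangle$ has no atom at zero, no recentring computed from the sample makes the bootstrap consistent. The next theorem shows that in this case every consistent calibration of $T_n$ is less powerful than the bootstrap. It also shows that no critical value based on the design and on $P_0$ improves on the bootstrap.

**Theorem 4.3.** *Let the assumptions of Theorem 3.1 hold, let $q_n$ be a function of $\mathcal S_n$, and put $p_n=\inf_{P\in\mathcal P_n(\delta)}P(T_n>q_n)$.*

*(a) If $n(q_n-q_n^0)/t_n\to0$ in $P_0$-probability, then $p_n\le\Pi(\delta,v_n)+o(1)$.*

*(b) If $q_n$ is a function of $\mathcal D_n$ and $\limsup P_0(T_n>q_n)\le\gamma$, then $p_n\le\Pi(\delta,v_n^*)+o(1)$.*

*Proof.* (a) The mixture $\bar P_n$ of Appendix C consists of laws with $\Delta_n=\delta t_n/n$ and is contiguous to $P_0^n$. Hence $n(q_n-q_n^0)/t_n\to0$ under $\bar P_n$ as well. Proposition B.3 gives $p_n\le\bar P_n(T_n>q_n)=\Pi(\delta,v_n)+o(1)$.

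(b) The variable $z_n=(nq_n-e_n^*)/(\sqrt2v_n^*t_n)$ depends only on the design, so it has the same law under all $P\in\mathcal P_n$. By Proposition B.3, the rejection probability is $E\Phi(-z_n)+o(1)$ under $P_0$. It is $E\Phi(\delta/(\sqrt2v_n^*)-z_n)+o(1)$ if $\Delta_n=\delta t_n/n$. For $a\ge0$, the map $p\mapsto\Phi(a+\Phi^{-1}(p))$ is increasing and concave, so Jensen's inequality gives the claim. ∎

## 5 Efficiency for Gaussian curves

If $(X,W)$ is jointly Gaussian, (2.2) implies that $\xi$ is independent of $\langle\beta,X\rangle$. Then $\Sigma_n=BD$ with $B=\operatorname{Var}\langle\beta,X\rangle$, which gives the following formulas.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1, let $(X,W)$ be jointly Gaussian and let $R^2=B/(B+\sigma^2)$. Then*

$$
\frac{v_n^*}{\sigma^2}=\sqrt{\frac{1+R^2}{1-R^2}},\qquad\frac{v_n}{\sigma^2}=\frac1{1-R^2}.
$$

These are the factors by which $\Delta_n$ must grow for the two tests based on $T_n$ to match the residual test. They exceed one and differ from each other for every $\beta\ne0$. Both are unbounded as $R^2\to1$. Table 1 shows the resulting powers.

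| $R^2$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| bound and residual test | 0.900 | 0.900 | 0.900 | 0.900 | 0.900 |
| $T_n$, bootstrap quantile | 0.900 | 0.733 | 0.518 | 0.295 | 0.165 |
| $T_n$, exact null quantile | 0.900 | 0.709 | 0.428 | 0.181 | 0.088 |

*Table 1: Limiting power, computed from $\Pi$ with $\gamma=0.05$ and $\delta$ chosen so that the bound equals $0.9$.*

The limiting null variance of $nT_n/t_n$ is here $2(\sigma^2+B)^2$, which is twice the value in Theorem 2.1 of DBJ. For this reason, we compare with the exact quantile instead of their asymptotic critical value.

## 6 Concluding remarks

In the local model of Section 3, the rate $t_n/n$ of the test of DBJ cannot be improved. The constant of their bootstrap test can be improved by exactly the factor $v_n^*/\sigma^2$, and it suffices to compute the statistic from residuals. The same change gives the correct level for errors that are only uncorrelated with the curves.

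The bound refers to a given regularization sequence and to nearly homoscedastic errors. We have not treated the choice of $\alpha$, optimality under heteroscedasticity, or curves with nonzero mean. Theorem 4.2 offers an explanation for the power advantage of the bootstrap observed by DBJ, but their simulation design is not stationary and is not covered by it.

## A Auxiliary results

In Appendices A and B, Assumptions 1–3 hold and the law of $(X,W)$ is fixed. The slope $b$ and the error $U$ may depend on $n$, provided that $\|b-\beta\|_\nu\to0$ and that $\eta$ is fixed. The letter $C$ denotes constants that do not depend on $n$.

Let $s_n=\sum_{k\in\mathcal K_n}(1+d_k)$. Then $K\le s_n$, $t_n\le\operatorname{tr}D\le s_n$ and $\operatorname{tr}D\le\sqrt Kt_n$. By Minkowski's inequality, $\|\zeta\|$ and $\|Z\|$ have $L^8$-norm at most $C\sqrt K$, and

$$
|\omega_k|_8\le C\sqrt{1+d_k},\qquad |S_k|_8\le\eta\sum_l|\theta_l|\le C\|b\|.
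$$

**Lemma A.1.** *We have $s_n=O(\alpha^{-1/2})=o(n^{1/4})$, $\sqrt K|r|_8\to0$ and $P(\hat{\mathcal K}_n=\mathcal K_n)\to1$.*

*Proof.* Since $\lambda_k\ge\alpha$ on $\mathcal K_n$, we have $s_n\le\alpha^{-1/2}\sum_kx_k/\sqrt{\lambda_k}$. For $k\notin\mathcal K_n$, we have $x_k\gamma_k^{-\nu}\le\sqrt\alpha\,x_k/\sqrt{\lambda_k}$. The second claim follows from

$$
|r|_8^2\le\eta^2\Big(\sum_{k\notin\mathcal K_n}|\theta_k|\Big)^2\le C\sqrt\alpha\sum_{k\notin\mathcal K_n}\gamma_k^\nu|b^{(k)}|^2=o(\sqrt\alpha).
$$

Let $\mathcal J=\{k:x_k\ge\alpha/2\}\supset\mathcal K_n$. As $\sum_k\sqrt{x_k}<\infty$, we have $|\mathcal J|=O(\alpha^{-1/2})$. Since $|\hat c_k|^2\le\hat x_k\hat w_k$, Chebyshev's inequality gives

$$
P(\hat{\mathcal K}_n\not\subset\mathcal J)\le\sum_{k\notin\mathcal J}P(\hat x_k\ge\alpha)\le\frac{C}{n\alpha^2}\sum_kx_k^2\to0 .
$$

Moreover, using $\lambda_k\vee\alpha\ge\sqrt{\lambda_k\alpha}$,

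$$
\sum_{k\in\mathcal J}E\Big[\Big(\frac{\hat w_k}{w_k}-1\Big)^2+\frac{|\hat c_k-c_k|^2}{w_k(\lambda_k\vee\alpha)}\Big]\le\frac Cn\sum_{k\in\mathcal J}\Big(1+\frac{x_k}{\sqrt{\lambda_k\alpha}}\Big)=o(n^{-3/4}).
$$

Thus, with probability tending to one, all $k\in\mathcal J$ satisfy

$$
\Big|\frac{\hat w_k}{w_k}-1\Big|\le n^{-3/8},\qquad\Big|\frac{|\hat c_k|}{\sqrt{\hat w_k}}-\sqrt{\lambda_k}\Big|\le n^{-3/8}\sqrt{\lambda_k\vee\alpha}.
$$

Since $n^{-3/8}=o(n^{-1/3})$ and $w_k\ge\lambda_k$, Assumption 3 then implies that each $k\in\mathcal J$ is classified correctly. ∎

**Lemma A.2.** *For every real random variable $f\in L^4$, $\|E[f\,\xi\otimes\xi]\|_{HS}\le\eta t_n|f|_4$. In particular, $\|\Sigma_n\|_{HS}=O(t_n)$. Under (3.1), $\|\Sigma_n\|_{op}=o(t_n)$. Furthermore, (4.1) holds.*

*Proof.* By $2d_kd_l\le d_k^2+d_l^2$ and Bessel's inequality for the orthonormal system $(Z_l)$,

$$
\sum_{k,l}d_kd_l|E[fZ_k\bar Z_l]|^2\le\sum_kd_k^2\sum_l|E[fZ_k\bar Z_l]|^2\le\sum_kd_k^2E|fZ_k|^2\le\eta^2t_n^2|f|_4^2 .
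$$

Now let $f=\langle\beta,X\rangle^2\in L^4$. For every $a>0$,

$$
\|\Sigma_n\|_{op}\le a\,d_{\max}+\eta t_n|fI\{f>a\}|_4 ,
$$

which gives the claim on the operator norm. Finally,

$$
\frac{\|\Sigma_n\|_{HS}}{t_n}\ge\frac{\operatorname{tr}(D\Sigma_n)}{t_n^2}\ge\min_{k\in\mathcal K_n}E[f|Z_k|^2]\ge a\big(1-\eta^2P(f\le a)^{1/2}\big).
$$

If $P(f=0)=0$, the right-hand side is positive for small $a$. ∎

For two laws on $\mathbb H$, let $d_c$ be the supremum of the difference of their probabilities over convex Borel sets. This distance is invariant under invertible linear maps.

**Lemma A.3.** *(a) Let $\chi_1,\dots,\chi_n$ be independent random vectors in $\mathbb H$ whose sum has mean $a$ and covariance $\Omega'$. Let $\Omega\succeq I/\eta$ and $\|\Omega'-\Omega\|_{HS}\le1/(2\eta)$. Then, with $C$ depending only on $\eta$,*

$$
d_c\Big(\mathcal L\Big(\sum_i\chi_i\Big),\mathcal N(0,\Omega)\Big)\le C\Big(K^{1/4}\sum_iE\|\chi_i-E\chi_i\|^3+\|a\|+\|\Omega'-\Omega\|_{HS}\Big).
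$$

*(b) If $G\sim\mathcal N(0,Q)$ with $Q\neq0$, then $\|a+G\|^2$ has mean $\|a\|^2+\operatorname{tr}Q$ and variance $2\|Q\|_{HS}^2+4\langle a,Qa\rangle$. It falls into an interval of length $\epsilon\|Q\|_{HS}$ with probability at most $C\sqrt\epsilon$.*

*(c) If $\|Q\|_{op}/\|Q\|_{HS}\to0$, the standardized version of $\|a+G\|^2$ is asymptotically standard normal, uniformly in $a$.*

*Proof.* (a) For independent centred vectors whose sum has identity covariance, Bentkus (2005) bounds the $d_c$-distance of the sum from $\mathcal N(0,I)$ by an absolute constant times $K^{1/4}\sum_iE\|\chi_i\|^3$. Apply this after centring and multiplying by $\Omega'^{-1/2}$. The Kullback–Leibler divergence of $\mathcal N(a,\Omega')$ from $\mathcal N(0,\Omega)$ is at most $C(\|a\|^2+\|\Omega'-\Omega\|_{HS}^2)$, so Pinsker's inequality completes the proof. Spokoiny and Zhilova (2015) treat the multiplier bootstrap along similar lines.

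(b), (c) The $p$-th cumulant of $\|a+G\|^2$ is

$$
2^{p-1}(p-1)!\,\big(\operatorname{tr}Q^p+p\langle a,Q^{p-1}a\rangle\big).
$$

This gives the mean and the variance. For $p\ge3$, the cumulant is at most $C_p\|Q\|_{op}^{p-2}$ times the variance, which proves (c). By Carbery and Wright (2001, Theorem 8), a nonzero polynomial $g$ of degree at most two in a Gaussian vector satisfies $P(|g|\le\epsilon|g|_2)\le C\sqrt\epsilon$ with an absolute constant. Taking $g=\|a+G\|^2-x$ completes (b). ∎

## B Auxiliary results for the test statistics

**Proposition B.1.** *The vectors $A$, $N$ and $N^*$ have norm $O_P(\sqrt{s_n})$, and*

$$
nT_n=\|A+N+m\|^2+o_P(1+\|m\|^2),\qquad nT_n^*=\|A+N^*\|^2+o_P(1),
$$

$$
n\tilde T_n=\|N+m\|^2+o_P(1+\|m\|^2),\qquad n\tilde T_n^*=\|N^*\|^2+o_P(1).
$$

*For starred quantities, the orders refer to the joint law of the sample and the bootstrap.*

*Proof.* By Lemma A.1, we may assume that $\hat{\mathcal K}_n=\mathcal K_n$. Let $a_k=1/\mathbb E_n[\omega_k\bar\zeta_k]$ and $a_k'=1/\mathbb E_n|\zeta_k|^2$, and define the linear map $H:\mathbb R^n\to\mathbb H$ by

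$$
H(y)_k=\sqrt n\,\mathbb E_n[(a_k\omega_k-a_k'\zeta_k)y].
$$

Then

$$
nT(y)=\langle H(y),\mathbb E_n[\zeta\otimes\zeta]H(y)\rangle,\qquad\|\mathbb E_n[\zeta\otimes\zeta]-I\|_{HS}=O_P(K/\sqrt n). \tag{B.1}
$$

The variables $1/a_k$ and $1/a'_k$ have mean one, and their variances sum to $O(s_n/n)$. Hence

$$
\max_k(|a_k-1|+|a_k'-1|)=O_P(\sqrt{s_n/n}). \tag{B.2}
$$

For $u\in\mathbb H$, let $Mu=H(\langle u,\zeta\rangle)$. Let $\hat\theta_k=a_k\mathbb E_n[\omega_kY]$, which is $\sqrt{x_k}$ times the $k$-th coefficient of $\hat\beta_{IV}(Y)$. By linearity,

$$
H(Y)=M\theta+H(U'),\qquad H(\hat U)=H(U')-M(\hat\theta-\theta),\qquad H(Y^*)=M\hat\theta+H(U^*). \tag{B.3}
$$

By the definition of $a_k$ and $a_k'$, the matrix of $M$ has zero diagonal. Thus

$$
(M\theta)_k=\sqrt n\,\mathbb E_n[(a_k\omega_k-a_k'\zeta_k)S_k].
$$

By (2.2), the variables $\omega_kS_k$, $\zeta_kS_k$, $\omega_kU'$ and $\zeta_kU'+m_k/\sqrt n$ are centred. Their second moments are at most $C(1+d_k)$. This gives the orders of $A$ and $N$ and, with (B.2),

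$$
\|M\theta-A\|=O_P(s_n/\sqrt n),\qquad\|H(U')-N-m\|=O_P\big(\sqrt{s_n/n}\,(\sqrt{s_n}+\|m\|)\big).
$$

For $l\ne k$, the variables $\omega_k\bar\zeta_l$ and $\zeta_k\bar\zeta_l$ are also centred and obey the same moment bound. So $\|M\|_{HS}=O_P(\sqrt{Ks_n})$. Since $\hat\theta_k-\theta_k=a_k\mathbb E_n[\omega_k(S_k+U')]$, we have $\|\hat\theta-\theta\|=O_P(\sqrt{s_n/n})$. With $\hat U-U'=-\langle\hat\theta-\theta,\zeta\rangle$, it follows that

$$
\|M(\hat\theta-\theta)\|=O_P(s_n^{3/2}/\sqrt n),\qquad\big(\mathbb E_n|\hat U-U'|^8\big)^{1/8}=O_P(s_n/\sqrt n). \tag{B.4}
$$

In particular, $\mathbb E_n\hat U^8=O_P(1)$ and $\mathbb E_n\hat U=O_P(s_n/\sqrt n)$.

For both bootstraps,

$$
E^*\big\|\sqrt n\,\mathbb E_n[\omega(U^*-E^*U^*)]\big\|^2\le\big(\mathbb E_n\|\omega\|^4\,\mathbb E_n\hat U^4\big)^{1/2}=O_P(s_n),
$$

and likewise with $\zeta$ in place of $\omega$. The mean $E^*U_i^*$ equals $0$ or $\mathbb E_n\hat U$. Also $\|H(1)\|=O_P(\sqrt{s_n})$, because the curves are centred. So $\|N^*\|=O_P(\sqrt{s_n})$ and $\|H(U^*)-N^*\|=O_P(s_n^{3/2}/\sqrt n)$.

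All remainders in (B.3) are thus $O_P(s_nn^{-1/2}(\sqrt{s_n}+\|m\|))$, and the starred ones do not involve $m$. By (B.1), the errors in the four statistics are $O_P(s_nn^{-1/2}(s_n+\|m\|^2))$, again without $m$ for the starred ones. The claim follows from $s_n^2=o(\sqrt n)$. ∎

**Proposition B.2.** *Let $\Omega=E[U^2Z\otimes Z]$, $G\sim\mathcal N(0,D^{1/2}\Omega D^{1/2})$ and $h=E[U\mid X,W]$.*

*(a) For the wild bootstrap, $d_c(\mathcal L(N^*\mid\mathcal S_n),\mathcal L(G))=o_P(1)$. The same holds for the Efron-type bootstrap if $\|\Omega-E[U^2]I\|_{HS}\to0$.*

*(b) Under $H_0$, $d_c(\mathcal L(N),\mathcal L(G))\to0$.*

*(c) If $\sqrt K|h|_4\to0$, then $d_c(\mathcal L(N\mid\mathcal D_n),\mathcal L(G))=o_P(1)$.*

*Proof.* Assumption 2 gives $\Omega\succeq I/\eta$. We apply Lemma A.3(a) to $D^{-1/2}N^*$ and $D^{-1/2}N$, conditionally in (a) and (c). In all cases, Hölder's inequality and (B.4) bound the third-moment term by $O_P(K^{7/4}/\sqrt n)=o_P(1)$. It remains to check the means and covariances.

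Lemma A.1 and Bessel's inequality, used as in Lemma A.2, give

$$
\|E[U'^2Z\otimes Z]-\Omega\|_{HS}\le C\sqrt K\,|U'^2-U^2|_4\le C\sqrt K|r|_8\to0. \tag{B.5}
$$

This proves (b), since $E[ZU']=0$ under $H_0$. For the other parts, note that for $|f|_4\le C$,

$$
\|(\mathbb E_n-E)[fZ\otimes Z]\|_{HS}=O_P(K/\sqrt n). \tag{B.6}
$$

(a) The conditional mean is zero. For the wild bootstrap, the covariance is $\mathbb E_n[\hat U^2Z\otimes Z]$. By (B.4), its distance from $\mathbb E_n[U'^2Z\otimes Z]$ is at most

$$
\mathbb E_n\big[|\hat U^2-U'^2|\,\|Z\|^2\big]=O_P(Ks_n/\sqrt n)=o_P(1),
$$

and (B.5) and (B.6) apply. For the Efron-type bootstrap, the covariance is $\hat\sigma^2\mathbb E_n[Z\otimes Z]$, where $\hat\sigma^2$ is the empirical variance of the residuals. Here we use (B.6) and

$$
\sqrt K\,|\hat\sigma^2-EU^2|=O_P\big(\sqrt K(s_n/\sqrt n+|r|_8)\big)=o_P(1).
$$

(c) The conditional mean is $\sqrt n(\mathbb E_n-E)[Z(h+r)]$, whose expected squared norm is at most $CK|h+r|_4^2\to0$. The conditional covariance is $\mathbb E_n[\operatorname{Var}(U\mid X,W)Z\otimes Z]$. By (B.6), it is within $o_P(1)$ of $\Omega-E[h^2Z\otimes Z]$. The subtracted operator is nonnegative and has trace at most $CK|h|_4^2\to0$. ∎

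For the local model, let $A^0$ be the vector $A$ computed with $b=\beta$. Define the centrings

$$
\tilde e_n=\sigma^2\operatorname{tr}D,\qquad e_n^*=\tilde e_n+\|A^0\|^2,\qquad e_n=\tilde e_n+E\|A^0\|^2 .
$$

They do not depend on $P\in\mathcal P_n$, and $e_n^*$ is a function of $\mathcal D_n$.

**Proposition B.3.** *Assume (3.1). Let $P_n\in\mathcal P_n$ and $\delta_n=n\Delta_n(P_n)/t_n$. Then, under $P_n$,*

$$
\begin{aligned}
(n\tilde T_n-\tilde e_n)/t_n&=\delta_n+\sqrt2\,\sigma^2\Lambda_{n,1}+o_P(1+\delta_n),\\
(nT_n-e_n^*)/t_n&=\delta_n+\sqrt2\,v_n^*\Lambda_{n,2}+o_P(1+\delta_n),\\
(nT_n-e_n)/t_n&=\delta_n+\sqrt2\,v_n\Lambda_{n,3}+o_P(1+\delta_n).
\end{aligned}
$$

*Each $\Lambda_{n,j}$ is asymptotically standard normal, and $\Lambda_{n,2}$ is so conditionally on $\mathcal D_n$. For both bootstraps,*

$$
\frac{n\tilde T_n^*-\tilde e_n}{\sqrt2\sigma^2t_n}\qquad\text{and}\qquad\frac{nT_n^*-e_n^*}{\sqrt2v_n^*t_n}
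$$

*are asymptotically standard normal conditionally on $\mathcal S_n$. The conditional statements hold in probability.*

*Proof.* The definition of $\mathcal P_n$ and $K=o(n^{1/4})$ give $\sqrt K|h|_4\to0$ and

$$
\|\Omega-\sigma^2I\|_{HS}+\sqrt K\,|EU^2-\sigma^2|\le C(\sqrt Kn^{-1/8}+Kn^{-1/4})\to0 .
$$

By Pinsker's inequality, Proposition B.2(a),(c) therefore holds with $G\sim\mathcal N(0,\sigma^2D)$. We take $G$ independent of the sample.

We first determine the covariance $\Psi$ of $\psi$, which is also that of $A$. Write $\psi=\psi'-\psi''$ with $\psi'=\langle\theta,\zeta\rangle\xi$ and $\psi_k''=\theta_k\bar\zeta_k\xi_k$. Both parts are centred. Since $\langle\theta,\zeta\rangle\to\langle\beta,X\rangle$ in $L^8$, Lemma A.2 gives $\|\operatorname{Cov}\psi'-\Sigma_n\|_{HS}=o(t_n)$ and $\|\operatorname{Cov}\psi'\|_{op}=o(t_n)$. Moreover, $E\|\psi''\|^2\le Cd_{\max}=o(t_n)$, and

$$
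\|E[\psi'\otimes\psi'']\|_{HS}^2\le\|\operatorname{Cov}\psi'\|_{op}\,E\|\psi''\|^2=o(t_n^2).
$$

Hence

$$
\|\Psi-\Sigma_n\|_{HS}=o(t_n),\qquad\|\Psi\|_{op}=o(t_n). \tag{B.7}
$$

This has two consequences. First, $\langle A,DA\rangle$ has mean $\operatorname{tr}(D\Psi)$ and variance at most

$$
2\|D^{1/2}\Psi D^{1/2}\|_{HS}^2+\frac1nE\langle\psi,D\psi\rangle^2\le C\Big(d_{\max}^2t_n^2+\frac{t_n^4}n\Big)=o(t_n^4).
$$

Thus

$$
\langle A,DA\rangle=\operatorname{tr}(D\Sigma_n)+o_P(t_n^2). \tag{B.8}
$$

Second, (B.5) gives $\|\operatorname{Cov}N\|_{op}\le Cd_{\max}$. So $\langle m,A\rangle$ and $\langle m,N\rangle$ have second moment $o(t_n)\|m\|^2$ and are $o_P(t_n+\|m\|^2)$. By Proposition B.1, the three expansions hold with

$$
\Lambda_{n,1}=\frac{\|N\|^2-\tilde e_n}{\sqrt2\sigma^2t_n},\qquad\Lambda_{n,2}=\frac{\|A+N\|^2-e_n^*}{\sqrt2v_n^*t_n},\qquad\Lambda_{n,3}=\frac{\|A+N\|^2-e_n}{\sqrt2v_nt_n}.
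$$

Since $A$ is linear in $b$, the Cauchy–Schwarz inequality gives

$$
E\big|\|A\|^2-\|A^0\|^2\big|\le C\|b-\beta\|\operatorname{tr}D\le Cn^{-1/8}\sqrt Kt_n=o(t_n). \tag{B.9}
$$

By Lemma A.3(b), (B.8) and (B.9), the variable $\|A+G\|^2$ has, given the sample, mean $e_n^*+o_P(t_n)$ and variance $2t_n^2(v_n^{*2}+o_P(1))$. The variable $\|G\|^2$ has mean $\tilde e_n$ and variance $2\sigma^4t_n^2$. Lemma A.3(c) and Propositions B.1 and B.2 now prove the statements on $\Lambda_{n,1}$, on $\Lambda_{n,2}$ and on the bootstrap.

For $\Lambda_{n,3}$, Proposition B.2(c) allows us to replace $N$ by $G$. The vector $D^{-1/2}(A+G)$ is distributed as $n^{-1/2}\sum_i(D^{-1/2}\psi_i+\sigma g_i)$ with independent standard Gaussian vectors $g_i$. The summands have covariance at least $\sigma^2I$ and third absolute moment $O(K^{3/2})$. By Lemma A.3(a), the law of $A+G$ is within $o(1)$ of $\mathcal N(0,\Psi+\sigma^2D)$ in the distance $d_c$. By (B.7) and (B.9), this covariance has trace $e_n+o(t_n)$, Hilbert–Schmidt norm $(v_n+o(1))t_n$ and operator norm $o(t_n)$. Lemma A.3(c) completes the proof. ∎

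## C Proof of Theorem 3.1

We use a random-sign prior as in Ingster and Suslina (2003) and implement it by tilting the error law. To identify the limit of the likelihood ratio, we show that its second moment is exhausted by a statistic whose limit is known. This device is due to Janson (1995), who used it for random regular graphs.

**Step 1: The alternatives.** Let

$$
\rho_0(x)=xI\{|x|\le\log n\}-E[\varepsilon I\{|\varepsilon|\le\log n\}],\qquad\rho=\rho_0/E[\varepsilon\rho_0(\varepsilon)].
$$

Then

$$
E\rho(\varepsilon)=0,\qquad E[\varepsilon\rho(\varepsilon)]=1,\qquad\sup|\rho|=O(\log n),\qquad\kappa_n:=E\rho(\varepsilon)^2\to\sigma^{-2}.
$$

Choose an orthonormal basis of the real space $\mathbb H$ that diagonalizes $D$. For a vector $g$ with coordinates $\pm1$ in this basis, put

$$
\mu=\sqrt{\delta/(nt_n)}\,D^{1/2}g,\qquad\text{so that}\qquad\|D^{1/2}\mu\|^2=\frac{\delta t_n}n,\qquad\|\mu\|^2\le\frac{\delta\sqrt K}n=o(n^{-7/8}).
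$$

Under $P_g$, the curves keep their law. Let $F$ be the law of $\varepsilon$. Given the curves, $Y^\circ=Y-\langle\beta,X\rangle$ has

- the law $(1+\langle\mu,Z\rangle\rho)\,dF$ if $\|Z\|\le n^{1/4}$;
- the law of $\varepsilon+\langle\mu,Z\rangle$ otherwise.

In the first case $|\langle\mu,Z\rangle|=o(n^{-3/16})$, so the density is positive for large $n$. In both cases,

$$
E[Y^\circ\mid X,W]=\langle\mu,Z\rangle,\qquad|\operatorname{Var}(Y^\circ\mid X,W)-\sigma^2|\le Cn^{-3/16}.
$$

Set

$$
b=\beta+\sum_{k\in\mathcal K_n}\sqrt{d_k/x_k}\,\mu_k\phi_k,\qquad U=Y-\langle b,X\rangle=Y^\circ-\langle D^{1/2}\mu,\zeta\rangle .
$$

Then $EU=0$. By (2.2), $E[\omega_kU]=\sqrt{d_k}\mu_k-\sqrt{d_k}\mu_k=0$ for $k\in\mathcal K_n$, and both terms vanish for the other $k$. Hence $E[UW]=0$. Also $E[\zeta U]=-D^{1/2}\mu$, so $\Delta_n=\delta t_n/n$.

Since $x_k\ge\alpha\gamma_k^\nu$ on $\mathcal K_n$,

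$$
\|b-\beta\|_\nu^2\le\frac{\delta t_n}{n\alpha}=o(n^{-1/4}).
$$

Both $\langle\mu,Z\rangle$ and $\langle D^{1/2}\mu,\zeta\rangle$ have $L^8$-norm $O(s_n/\sqrt n)=o(n^{-1/4})$. This gives the required bound on $E[U\mid X,W]$. Together with

$$
nP(\|Z\|>n^{1/4})\le CK^4/n\to0, \tag{C.1}
$$

it also gives $|U|_8\le|\varepsilon|_8+o(1)$. Thus, for large $n$, all $P_g$ belong to $\mathcal P_n(\delta)$.

**Step 2: The second moment.** Let $\bar P_n=2^{-K}\sum_gP_g^n$ and $Z'=ZI\{\|Z\|\le n^{1/4}\}$, and define

$$
L_n=2^{-K}\sum_g\prod_{i=1}^n\big(1+\langle\mu,Z_i'\rangle\rho(Y_i^\circ)\big).
$$

By (C.1), the total variation distance between $\bar P_n$ and the probability measure $L_n\,dP_0^n$ tends to zero. Put

$$
Q=\frac{\kappa_n\delta}{t_n}D^{1/2}E[Z'\otimes Z']D^{1/2},\qquad\text{so that}\qquad0\preceq Q\preceq\frac{\kappa_n\delta}{t_n}D .
$$

Let $g,g'$ be uniform sign vectors and let $g''$ be standard Gaussian, all independent. Using $1+x\le e^x$ and then $\cosh x\le e^{x^2/2}$ twice, we get

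$$
E_{P_0}L_n^2=E\Big(1+\frac{\langle g,Qg'\rangle}n\Big)^n\le Ee^{\langle g,Qg'\rangle}\le Ee^{\|Qg'\|^2/2}=Ee^{\langle g'',Qg'\rangle}\le Ee^{\|Qg''\|^2/2}.
$$

The last expression equals $\det(I-Q^2)^{-1/2}$. With $\tau=\delta/(\sqrt2\sigma^2)$, condition (3.1) gives

$$
E_{P_0}L_n^2\le\prod_{k\in\mathcal K_n}\Big(1-\frac{\kappa_n^2\delta^2d_k^2}{t_n^2}\Big)^{-1/2}\to e^{\tau^2}. \tag{C.2}
$$

In particular, $\bar P_n$ is contiguous to $P_0^n$.

**Step 3: The limit of the likelihood ratio.** Let $\Lambda_n=(n\tilde T_n-\tilde e_n)/(\sqrt2\sigma^2t_n)$. Proposition B.3 holds along every sequence in $\mathcal P_n$. Hence $\Lambda_n$ converges in distribution to $\mathcal N(0,1)$ under $P_0^n$ and to $\mathcal N(\tau,1)$ under $\bar P_n$.

Let $\Lambda\sim\mathcal N(0,1)$, $\ell(x)=e^{\tau x-\tau^2/2}$ and $\ell_j=\min(\ell,j)$. Then $E\ell(\Lambda)^2=e^{\tau^2}$, and

$$
E_{P_0}[L_n\ell_j(\Lambda_n)]\to E\ell_j(\Lambda+\tau)=E[\ell(\Lambda)\ell_j(\Lambda)].
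$$

Expanding the square and using (C.2), we obtain

$$
\limsup_{n\to\infty}E_{P_0}\big(L_n-\ell_j(\Lambda_n)\big)^2\le E\big(\ell(\Lambda)-\ell_j(\Lambda)\big)^2 ,
$$

which tends to zero as $j\to\infty$. For $z=\ell(u_{1-\gamma})$, it follows that

$$
E_{P_0}(L_n-z)_+\to E(\ell(\Lambda)-z)_+=\Phi(\tau-u_{1-\gamma})-z\gamma .
$$

Finally, every test satisfies

$$
\inf_{P\in\mathcal P_n(\delta)}E_P\varphi_n\le E_{P_0}[L_n\varphi_n]+o(1)\le zE_{P_0}\varphi_n+E_{P_0}(L_n-z)_++o(1).
$$

The upper limit of the right-hand side is at most $\Phi(\tau-u_{1-\gamma})=\Pi(\delta,\sigma^2)$. ∎

## D Proof of Proposition 1.1

Let $X$ and $\tilde X$ be centred Gaussian curves, stationary on the circle, with eigenvalues $x_k=4^{-|k|}$. Let $J$ be uniform on $\{-1,1\}$ and let $\varepsilon$ be standard normal, with all four independent. Put $\beta\equiv1$ and

$$
W=X+\tilde X^{(0)}+\sqrt{1+J/2}\,(\tilde X-\tilde X^{(0)}),\qquad U=J\,|\varepsilon|\operatorname{sign}(X^{(0)}-\tilde X^{(0)}).
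$$

Given $(X,\tilde X)$, the error is standard normal, so it is independent of $X$. The difference $X^{(0)}-\tilde X^{(0)}$ is symmetric and independent of $(W,J,\varepsilon)$, so $U$ is also independent of $W$.

We have $w_k=2x_k$, $c_k=x_k$, $d_k=1$ and $t_n^2=K\to\infty$. The standardized coefficients have uniformly bounded moments of every order, and $\operatorname{Var}(U\mid X,W)\ge\operatorname{Var}|\varepsilon|>0$. So Assumptions 1 and 2 and (3.1) hold.

The deterministic series in the conditions of DBJ are finite sums or geometric series. Their remaining condition reduces to

$$
\sum_{k\in\mathcal K_n}\sqrt{x_k}\,\big|(\hat\beta_{IV}(Y)-\beta)^{(k)}\big|_4=O(1).
$$

It holds because $|\hat c_k|\ge\alpha$ for $k\in\hat{\mathcal K}_n$, so that each of these $L^4$-norms is at most $1+C/(\alpha\sqrt n)$. The same verification applies to the Gaussian model $W=X+\tilde X$, $U=\varepsilon$. The inconsistency in Theorem 4.2(b) therefore also occurs under all conditions of DBJ.

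For $k\ne0$, we have $A_k=\sqrt n\,\mathbb E_n[\xi_kX^{(0)}]$ and $(A+N)_k=\sqrt n\,\mathbb E_n[\xi_kY]$, where $\xi_k=\sqrt{1+J/2}\,\tilde X^{(k)}/\sqrt{x_k}$. Given $(J_i,X_i^{(0)},Y_i)_{i\le n}$, these coordinates form isotropic Gaussian vectors of dimension $K-1$. Their variances per coordinate are $\mathbb E_n[(1+J/2)(X^{(0)})^2]$ and $\mathbb E_n[(1+J/2)Y^2]$, respectively. The coordinates with $k=0$ are $O_P(1)$.

By Proposition B.1 and the law of large numbers, we have in probability $\|A\|^2/K\to1$ and

$$
\frac{nT_n}K\to E[(1+J/2)Y^2]=2+E|\varepsilon|\;E\big[X^{(0)}\operatorname{sign}(X^{(0)}-\tilde X^{(0)})\big]=2+\frac{\sqrt2}\pi .
$$

On the other hand, $U^2=\varepsilon^2$ is independent of $(X,W)$, so $\Omega=I$. Proposition B.2(a) thus applies to both bootstraps with a standard Gaussian $G$. Since $\|A+G\|^2/K\to2$, we get $nq_n^*/K\to2$ in probability. Hence $P(T_n>q_n^*)\to1$. ∎
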